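# A short proof of the asymptotic properties of the beta kernel density ratio estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bias, variance, asymptotic normality and weighted mean integrated squared error of Igarashi's beta kernel density ratio estimator (KDRE) are obtained from a single mean square approximation. The proof uses uniform spacings in place of a Taylor expansion of the kernel. As in the original proof, the density ratio is twice continuously differentiable on $[0,1]$ in the quantile scale, the smoothing parameter satisfies $b\to0$ and $mb^2/(\log m)^2\to\infty$, where $m$ is the size of the denominator sample, and, for normality, the sample sizes are proportional. The condition $c>1$ on the kernel parameter is relaxed to $c\ge0$.

Keywords: density ratio; beta kernel; boundary bias; uniform spacings

MSC: 62G07; 62G20; 62G30

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_m$ are independent samples with densities $f_X$ and $f_Y$, and that $g=f_X/f_Y$ is to be estimated. Write $F_Y$ and $\widehat F_{Y,m}$ for the true and empirical distribution functions of the second sample. Since $g(x)$ is the density of $F_Y(X_1)$ at $F_Y(x)$, Ćwik and Mielniczuk (1989) estimated it by smoothing the ranks $\widehat F_{Y,m}(X_i)$. A fixed kernel is biased near the ends of $[0,1]$, and Ćwik and Mielniczuk (1993) and Gijbels and Mielniczuk (1995) corrected it by reflection. Igarashi (2019, 2020) instead adopted the beta kernel of Chen (1999). Let

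$$K_s(u)=\frac{u^{p-1}(1-u)^{q-1}}{\mathrm B(p,q)},\qquad p=\frac sb+c+1,\quad q=\frac{1-s}b+c+1,\qquad 0\le s,u\le1,$$

where $b>0$ is a smoothing parameter, $c$ is a constant, $\mathrm B$ is the beta function and $0^0=1$. The beta KDRE is

$$\widehat g(x)=\frac1n\sum_{i=1}^nK_{\widehat F_{Y,m}(x)}\big(\widehat F_{Y,m}(X_i)\big).\tag{1}$$

The main result of Igarashi (2019; Theorems 3, 5, 7 and 8) gives the bias, variance, limit distribution and weighted mean integrated squared error (MISE) of (1). All comparisons below refer to that version. Its proof expands the kernel to second order in both arguments. This calls for uniform bounds on five partial derivatives, a splitting of the linear terms into six pieces, and estimates of six integrals of second derivatives at randomly shifted points. It also requires $c>1$. We know of no other proof. Holzmann and Meister (2026) recently established asymptotic normality up to the boundary for a local polynomial density ratio estimator, but theirs is a different estimator, not based on ranks.

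This paper proves all four theorems, for every $c\ge0$, without expanding the kernel. The random arguments in (1) are handled as follows.

- The function $\widehat F_{Y,m}$ takes the nonrandom values $j/m$, and only the intervals on which it takes them are random. Integrating over $X_i$ therefore gives, up to a small term, a linear combination of uniform spacings.
- With high probability, $\widehat F_{Y,m}(x)$ lies in a short nonrandom interval. The change of the kernel over that interval is bounded by the Fisher information of the beta family.

The resulting error bounds hold at interior and boundary points alike, with no case distinction.

The tools are classical. Two-sample statistics were analysed through the spacings of one sample by Holst and Rao (1980). Kernel-weighted sums of spacings are familiar as quantile density estimators (Falk (1986); see Franguridi (2022) for a boundary correction). The calculation of $\int K_s^2$ by Stirling's formula follows Chen (1999), and the comparison with an infeasible estimator follows Ćwik and Mielniczuk (1989) and Igarashi (2019). Our contribution is the decomposition (3) below and the bound on its remainders.

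Section 2 states the assumptions, the decomposition and the theorems, and Section 3 concludes. The Appendix contains all proofs.

## 2. Beta kernel density ratio estimator

Fix $c\ge0$. (For $-1<c<0$, the estimator (1) is infinite with positive probability.) The following assumptions are in force in every lemma and theorem.

A1. The two random samples are independent, $f_X$ and $f_Y$ have the same support $\mathcal S$, and $m=m_n\to\infty$ as $n\to\infty$.

A2. $g(x)=r(F_Y(x))$ on $\mathcal S$, where $r$ is twice continuously differentiable on $[0,1]$.

A3. $b=b_n\to0$ and $mb^2/(\log m)^2\to\infty$.

With $t=F_Y(x)$, define

$$B(x)=(c+1)(1-2t)r'(t)+\frac12t(1-t)r''(t),$$

$$V(x)=\frac1{2\sqrt{\pi t(1-t)}},\qquad v(\kappa)=\frac{\Gamma(2\kappa+2c+1)}{2^{2\kappa+2c+1}\Gamma^2(\kappa+c+1)}.$$

By the chain rule, $r'(t)$ and $r''(t)$ are the functions $\gamma_1(x)$ and $\gamma_2(x)$ of Igarashi (2019), wherever those are defined.

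**Remark** Igarashi (2019) words A2 as twice continuous differentiability of $g$ on $\mathcal S$, but uses it in the form above: the proof of Lemma 2 (i) there takes $(g\circ F_Y^{-1})''$ to be continuous on $[0,1]$. Smoothness in $x$ alone would not suffice. If $F_Y$ is logistic and $g=\frac32F_Y^{1/2}$, then $g$ is smooth and the MISE is finite, whereas the coefficient $\int B^2f_Y$ in its expansion is infinite.

### 2.1. Decomposition by spacings

The variables $U_j=F_Y(Y_j)$ are uniform on $[0,1]$, and the variables $Z_i=F_Y(X_i)$ have density $r$. Let $G$ be the empirical distribution function of the $U_j$, and put $t=F_Y(x)$ and $T=G(t)$. Almost surely,

$$\widehat g(x)=\frac1n\sum_{i=1}^nK_T(G(Z_i)).$$

Integrals without limits, and the norms $\|\cdot\|_k$, are taken over $[0,1]$. We write

$$\mu(s)=\int rK_s,\qquad \nu(s)=\int K_s^2 .$$

Let $N=m+1$, and let $D_0,\ldots,D_m$ be the lengths, from left to right, of the intervals into which the $U_j$ cut $[0,1]$. Since $G=j/m$ on the interval of length $D_j$, every function $f$ satisfies

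$$\int f\circ G=\sum_{j=0}^mD_jf(j/m).\tag{2}$$

For integrable $f$, let $f_j$ be the average of $f$ over the cell $I_j=[j/N,(j+1)/N]$, which contains $j/m$. Define the linear functional

$$W(f)=\sum_{j=0}^mD_jf_j-\int f .$$

With $H=K_T\circ G-K_t$, we have the identity

$$\widehat g(x)=\widetilde g(x)+W(rK_t)+R_X+R_Y,\tag{3}$$

where

$$\widetilde g(x)=\frac1n\sum_{i=1}^nK_t(Z_i),\qquad R_X=\frac1n\sum_{i=1}^nH(Z_i)-\int Hr,\qquad R_Y=\int Hr-W(rK_t).$$

The two leading terms in (3) depend on different samples, and so are independent.

### 2.2. Asymptotic properties

The first lemma describes the leading terms.

**Lemma 1** (i). *Uniformly in $x\in\mathcal S$,*

$$\mathrm E[\widetilde g(x)]=g(x)+bB(x)+o(b),\qquad \mathrm E[W(rK_t)]=0,$$

$$n\mathrm{Var}[\widetilde g(x)]=g(x)\nu(t)+O(1),\qquad m\mathrm{Var}[W(rK_t)]=g^2(x)\nu(t)+O(1).$$

(ii). *If $x$ is fixed and $nb\to\infty$, then*

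$$\sqrt{n/\nu(t)}\,\{\widetilde g(x)-\mu(t)\}\xrightarrow{d}\mathcal N(0,g(x)),\qquad \sqrt{m/\nu(t)}\,W(rK_t)\xrightarrow{d}\mathcal N(0,g^2(x)).$$

The second lemma, which is the main step, shows that the other terms are negligible.

**Lemma 2** *Uniformly in $x\in\mathcal S$,*

$$\mathrm E[R_X]=0,\qquad n\mathrm E[R_X^2]=o\big(g(x)\nu(t)+1\big),\qquad m\mathrm E[R_Y^2]=o(1).$$

The four theorems follow directly from these lemmas.

**Theorem 3** *Uniformly in $x\in\mathcal S$,*

$$\mathrm{Bias}[\widehat g(x)]=bB(x)+o(b).$$

The statement in Igarashi (2019) has a further term $O((\log m)/(mb))$, which is $o(b)$ under A3.

**Theorem 4** *Uniformly in $x\in\mathcal S$,*

$$\mathrm{Var}[\widehat g(x)]=\Big(\frac1n+\frac{g(x)}m\Big)g(x)\nu(t)\{1+o(1)\}+O\Big(\frac1n+\frac1m\Big).$$

*Moreover, for fixed or varying $x$ and any constant $\kappa\ge0$,*

$$\nu(t)\sim\begin{cases}b^{-1/2}V(x),& t/b\to\infty\text{ and }(1-t)/b\to\infty,\\[1mm] b^{-1}v(\kappa),& t/b\to\kappa\text{ or }(1-t)/b\to\kappa.\end{cases}\tag{4}$$

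**Theorem 5** *Let $m/n\to\rho\in(0,\infty)$, and fix $x\in\mathcal S$. If $0<F_Y(x)<1$, then*

$$(nb^{1/2})^{1/2}\{\widehat g(x)-\mathrm E[\widehat g(x)]\}\xrightarrow{d}\mathcal N\big(0,\{1+\rho^{-1}g(x)\}g(x)V(x)\big).$$

*If $F_Y(x)\in\{0,1\}$, then*

$$(nb)^{1/2}\{\widehat g(x)-\mathrm E[\widehat g(x)]\}\xrightarrow{d}\mathcal N\big(0,\{1+\rho^{-1}g(x)\}g(x)v(0)\big).$$

**Theorem 6** *The weighted MISE satisfies*

$$\begin{aligned}\int_{\mathcal S}\mathrm E[\{\widehat g(x)-g(x)\}^2]f_Y(x)dx&=b^2\int_{\mathcal S}B^2(x)f_Y(x)dx+b^{-1/2}\int_{\mathcal S}\Big(\frac1n+\frac{g(x)}m\Big)V(x)f_X(x)dx\\&\quad+o\Big(b^2+\frac1{nb^{1/2}}+\frac1{mb^{1/2}}\Big).\end{aligned}$$

In particular, $b=(n^{-1}+m^{-1})^{2/5}$ satisfies A3 and gives the rate $O(n^{-4/5}+m^{-4/5})$.

## 3. Conclusion

Under A1–A3, the beta KDRE is the sum of an ordinary beta kernel density estimator, an independent linear combination of uniform spacings, and a remainder that is negligible in mean square. The bound on the remainder is uniform over the support, so the pointwise and integrated theorems of Igarashi (2019) follow together. No second derivative of the kernel appears, and the results extend to $0\le c\le1$, including the original kernel ($c=0$) of Chen (1999).

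## Appendix. Proofs

We take $n$ large. The letter $C$ denotes constants depending only on $c$ and $r$, and $\mathrm{TV}(f)$ is the total variation of $f$ on $[0,1]$. Two standard facts are used.

- The vector $(D_0,\ldots,D_m)$ has the law of $(\eta_0,\ldots,\eta_m)/\sum_j\eta_j$, where the $\eta_j$ are independent standard exponential variables (Pyke (1965)). In particular, $\Pr(D_j>y)=(1-y)^m$ for $0\le y\le1$, $\mathrm E[D_j]=1/N$, and $\mathrm{Cov}[D_j,D_k]=(N\mathbf 1_{\{j=k\}}-1)/\{N^2(N+1)\}$. Hence, for nonrandom $f$,

$$\mathrm E[W(f)]=0,\qquad \mathrm E[W(f)^2]=\frac1{m+2}\Big\{\frac1N\sum_jf_j^2-\Big(\int f\Big)^2\Big\}\le\frac{\|f\|_2^2}m.\tag{5}$$

- For $0<u<1$, the binomial tails $\Pr(G(u)\ge s)$, $s\ge u$, and $\Pr(G(u)\le s)$, $s\le u$, are at most $e^{-m\mathrm{KL}(s,u)}$, where $\mathrm{KL}(s,u)=s\log\frac su+(1-s)\log\frac{1-s}{1-u}$ (Chernoff's bound; see Hoeffding (1963; Theorem 1)).

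Lemma A.1 collects elementary properties of the beta kernel. The first inequality in (ii) is a known property of log-concave densities, and (iv) is proved by the usual argument for Bernstein-type operators.

**Lemma A.1** *The following hold uniformly in $s,u\in[0,1]$.*

(i). *$\nu(s)\le C\{b(s+b)(1-s+b)\}^{-1/2}\le C/b$. Also, (4) holds.*

(ii). *$K_s(u)\le2\nu(s)$, $\ |u-s|K_s(u)\le C$, and $\ \mathrm{TV}(K_s)+\mathrm{TV}(rK_s)\le C/b$.*

(iii). *The derivative $\dot K_s=\partial K_s/\partial s$ satisfies $\|\dot K_s\|_2\le Cb^{-1}\{s(1-s)\}^{-1/2}$.*

(iv). *$\mu(s)=r(s)+b\{(c+1)(1-2s)r'(s)+\frac12s(1-s)r''(s)\}+o(b)$ and $\mu'(s)=r'(s)+o(1)$.*

**Proof** (i). By the definition of $v$,

$$\nu(s)=\frac{\mathrm B(2p-1,2q-1)}{\mathrm B^2(p,q)}=\frac{2(p+q-1)^2}{2(p+q)-3}\cdot\frac{v(s/b)\,v((1-s)/b)}{v(1/b+c)}.$$

The first factor is free of $s$ and asymptotic to $1/b$. The function $v$ is positive and continuous on $[0,\infty)$, and $v(z)\sim(4\pi z)^{-1/2}$ as $z\to\infty$ by Stirling's formula. This gives (4). It also gives $v(z)\le C(1+z)^{-1/2}$, and hence the bound.

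(ii). Since $p,q\ge1$, we have $K_s(u)K_s(w)\le K_s^2((u+w)/2)$. Integration in $w$ gives $K_s(u)\le2\nu(s)\le C/b$. Next, $K_s$ is unimodal, and its mode $u_0=(s+bc)/(1+2bc)$ is within $bc$ of $s$. Thus $|u-u_0|K_s(u)\le|\int_{u_0}^uK_s|\le1$ and $\mathrm{TV}(K_s)\le2K_s(u_0)$. The remaining bounds follow, since $\mathrm{TV}(rK_s)\le\|r\|_\infty\mathrm{TV}(K_s)+\|r'\|_\infty$.

(iii). We have $\dot K_s=K_sL_s$ with the score $L_s(u)=b^{-1}\{\log\frac u{1-u}-\psi(p)+\psi(q)\}$, where $\psi=\Gamma'/\Gamma$. Let $\xi$ have density $K_s$. Then $\mathrm E[L_s(\xi)]=0$. Since $\psi'(z)=\sum_{k\ge0}(z+k)^{-2}\le2/z$ for $z\ge1$, the Fisher information satisfies

$$\mathrm E[L_s^2(\xi)]=\frac{\psi'(p)+\psi'(q)}{b^2}\le\frac{2(p+q)}{b^2pq}\le\frac2{bs(1-s)}.\tag{6}$$

Now use $\|\dot K_s\|_2^2\le\|K_s\|_\infty\mathrm E[L_s^2(\xi)]$.

(iv). Both assertions are linear in $r$, and we prove them for all $r\in C^2[0,1]$. For $r(u)=u^k$,

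$$\mu(s)=\prod_{i=1}^k\frac{s+(c+i)b}{1+(2c+1+i)b}=s^k+bks^{k-1}\Big\{(c+1)(1-2s)+\frac{k-1}2(1-s)\Big\}+O(b^2),$$

coefficientwise as polynomials in $s$. So both assertions hold for polynomials, which are dense in $C^2[0,1]$. It remains to show that the maps $r\mapsto(\mu-r)/b$ and $r\mapsto\mu'$ from $C^2[0,1]$ to $C[0,1]$ are bounded uniformly in $b$.

For the first map, apply Taylor's formula to $r$, noting that the cases $k=1,2$ give $\mathrm E[\xi-s]=O(b)$ and $\mathrm E[(\xi-s)^2]=O(b)$. For the second, (6) and $\mathrm{Var}[\xi]\le pq/(p+q)^3$ give

$$\mu'(s)^2=\mathrm{Cov}[r(\xi),L_s(\xi)]^2\le\|r'\|_\infty^2\mathrm{Var}[\xi]\,\mathrm E[L_s^2(\xi)]\le2\|r'\|_\infty^2.\qquad\square$$

Put $\varepsilon=2\sqrt{(\log m)/m}$. By A3,

$$\varepsilon/b=o(1),\qquad \varepsilon^2/b=o(m^{-1/2}).\tag{7}$$

Let $\alpha(u)=G(u)-u$ and $\theta(s)=\arcsin\sqrt s$, so that $\theta'(s)=\frac12\{s(1-s)\}^{-1/2}\ge1$. Define the nonrandom interval

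$$A=\{s\in[0,1]:|\theta(s)-\theta(t)|\le\varepsilon\}.$$

The next proof uses a variant of the square-root tail bounds of Okamoto (1958).

**Lemma A.2** *The event $\Omega=\{T\in A,\ \|\alpha\|_\infty\le2\varepsilon,\ \max_jD_j\le\varepsilon^2\}$ satisfies $\Pr(\Omega^c)\le Cm^{-3}$.*

**Proof** By Jensen's inequality,

$$\mathrm{KL}(s,u)\ge-2\log\big\{\sqrt{su}+\sqrt{(1-s)(1-u)}\big\}=-2\log\cos\{\theta(s)-\theta(u)\}\ge\{\theta(s)-\theta(u)\}^2.$$

Hence $\Pr(|\theta(G(u))-\theta(u)|>\varepsilon)\le2e^{-m\varepsilon^2}=2m^{-4}$, the cases $u=0,1$ being trivial. Apply this at $u=t$ and at each $u=j/m$. Outside the exceptional events, $T\in A$ and $|\alpha(j/m)|\le\varepsilon$ for all $j$. The monotonicity of $G$ then gives $\|\alpha\|_\infty\le\varepsilon+1/m\le2\varepsilon$. Finally, $\Pr(D_j>\varepsilon^2)\le e^{-m\varepsilon^2}=m^{-4}$ for each $j$. $\square$

**Proof of Lemma 1** (i). The means are given by Lemma A.1 (iv) and (5). For $k=1,2$, Lemma A.1 (ii) shows that $|r^k(u)-r^k(t)|K_t(u)\le C$, so

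$$\int r^kK_t^2=g^k(x)\nu(t)+O(1).$$

As $\mu$ is bounded, the case $k=1$ gives the variance of $\widetilde g(x)$. For $f=rK_t$,

$$0\le\|f\|_2^2-\frac1N\sum_jf_j^2=\sum_j\int_{I_j}(f-f_j)^2\le\frac{\mathrm{TV}(f)^2}N\le\frac C{mb^2}=o(1).$$

The variance of $W(f)$ now follows from (5), the case $k=2$, and $\nu(t)/m=o(1)$.

(ii). Note that $\nu(t)\to\infty$ by (4), and that $\nu(t)\le C/b$. The first statistic is a sum of independent centred terms bounded by $C\sqrt{\nu(t)/n}\to0$, and its variance tends to $g(x)$. For the second, let $f=rK_t$ and $a_j=\{f_j-\mu(t)\}/\sqrt{N\nu(t)}$. Since $\sum_ja_j=0$,

$$\sqrt{N/\nu(t)}\,W(f)\overset d=\frac{\sum_ja_j(\eta_j-1)}{N^{-1}\sum_j\eta_j}.$$

Here $\max_j|a_j|\le C\sqrt{\nu(t)/N}\to0$, and $\sum_ja_j^2\to g^2(x)$ by the calculation in (i). The denominator tends to one in probability. Both limits follow from the theorems of Lyapunov and Slutsky, or from Chebyshev's inequality when $g(x)=0$. $\square$

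**Proof of Lemma 2** Conditioning on the second sample gives $\mathrm E[R_X]=0$ and $n\mathrm E[R_X^2]\le\mathrm E[\int H^2r]$. Both $|H|$ and $|R_Y|$ are always at most $C/b$. Thus $\Omega^c$ contributes at most $Cb^{-2}m^{-3}=o(1/m)$ to $\mathrm E[\int H^2r]$ and to $\mathrm E[R_Y^2]$, and it suffices to work on $\Omega$.

By Lemma A.1 (iii),

$$\int_A\|\dot K_s\|_2\,ds\le\frac Cb\int_A\theta'(s)ds\le\frac{C\varepsilon}b.\tag{8}$$

On $\Omega$, the interval $A$ contains $t$ and $T$, so $\|K_T-K_t\|_2\le C\varepsilon/b$. Also, $|K_T(G(u))-K_T(u)|$ is at most the variation of $K_T$ within distance $2\varepsilon$ of $u$. By Fubini's theorem, the integral of that variation over $u$ is at most $4\varepsilon\mathrm{TV}(K_T)$. Consequently, on $\Omega$,

$$\|H\|_1\le C\varepsilon/b,\qquad \nu(T)\le2\nu(t)+C.\tag{9}$$

*The term $R_X$.* We have $r(u)\le g(x)+C|u-t|$ and, on $\Omega$, $|u-t|\le|G(u)-T|+4\varepsilon$. Lemma A.1 (ii) therefore yields

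$$r(u)|H(u)|\le r(u)\{K_T(G(u))+K_t(u)\}\le2g(x)\{\nu(T)+\nu(t)\}+C(1+\varepsilon/b).$$

With (7) and (9), this gives the required bound:

$$\int H^2r\le\|H\|_1\|rH\|_\infty\le\frac{C\varepsilon}b\{g(x)\nu(t)+1\}=o\big(g(x)\nu(t)+1\big).$$

*The term $R_Y$.* Put $\delta=r-r\circ G$. Applying (2) to $rK_T$, we get

$$\int(K_T\circ G)\,r=\sum_jD_j(rK_T)(j/m)+\int(K_T\circ G)\,\delta .$$

Since $\delta(t)=r(t)-r(T)$ and $\int K_t=1$, it follows that $R_Y=J_1+J_2+J_3+J_4$, where

$$\begin{aligned}J_1&=\sum_jD_j\{(rK_T)(j/m)-(rK_T)_j\},&J_2&=W(rK_T)-W(rK_t),\\ J_3&=(\mu-r)(T)-(\mu-r)(t),&J_4&=\int H\delta+\int K_t\{\delta-\delta(t)\}.\end{aligned}$$

We show that $\mathrm E[J_k^2\mathbf 1_\Omega]=o(1/m)$ for each $k$.

As $j/m\in I_j$, on $\Omega$ we have $|J_1|\le\mathrm{TV}(rK_T)\max_jD_j\le C\varepsilon^2/b$, which is $o(m^{-1/2})$ by (7).

By linearity, $J_2=\int_t^TW(r\dot K_s)ds$, so $|J_2|\le\int_A|W(r\dot K_s)|ds$ on $\Omega$. In this bound, neither $A$ nor $r\dot K_s$ is random. Minkowski's inequality, (5) and (8) give

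$$\mathrm E[J_2^2\mathbf 1_\Omega]^{1/2}\le\frac{\|r\|_\infty}{\sqrt m}\int_A\|\dot K_s\|_2\,ds\le\frac{C\varepsilon}{b\sqrt m}=o(m^{-1/2}).$$

By Lemma A.1 (iv), $\mathrm E[J_3^2]\le\|\mu'-r'\|_\infty^2\,\mathrm E[(T-t)^2]=o(1/m)$.

On $\Omega$, we have $\|\delta\|_\infty\le C\varepsilon$ and $\|\delta+r'\alpha\|_\infty\le C\varepsilon^2$. Hence, by (9),

$$J_4=-\int K_t(u)\{r'(u)\alpha(u)-r'(t)\alpha(t)\}du+O(\varepsilon^2/b),$$

and the last term is $o(m^{-1/2})$ by (7). The binomial variance formula gives $\mathrm E[\alpha^2(t)]\le1/m$ and $\mathrm E[\{\alpha(u)-\alpha(t)\}^2]\le|u-t|/m$. Since $r'$ is Lipschitz, the expression in braces in $J_4$ has second moment at most $C|u-t|/m$. By Jensen's inequality, the integral has second moment at most

$$\frac Cm\int|u-t|K_t(u)du\le\frac{C\sqrt b}m=o(1/m),$$

where we used $\int(u-t)^2K_t(u)du=O(b)$ from the proof of Lemma A.1 (iv). $\square$

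**Proof of Theorem 3** Take expectations in (3), and use Lemmas 1 (i) and 2. The only remainder is $\mathrm E[R_Y]=o(m^{-1/2})$, which is $o(b)$ by A3. $\square$

**Proof of Theorem 4** Put $\sigma^2=\{g(x)/n+g^2(x)/m\}\nu(t)$. By independence and Lemma 1 (i), the variance of $\widetilde g(x)+W(rK_t)$ is $\sigma^2+O(n^{-1}+m^{-1})$. By Lemma 2,

$$\mathrm E[(R_X+R_Y)^2]=o(\sigma^2+n^{-1}+m^{-1}).\tag{10}$$

By the Cauchy–Schwarz inequality, the covariance of these two sums is also $o(\sigma^2+n^{-1}+m^{-1})$. This proves the variance formula. Relation (4) was proved in Lemma A.1 (i). $\square$

**Proof of Theorem 5** Since $m/n\to\rho$, A3 gives $nb\to\infty$. By (10), $\sqrt{n/\nu(t)}\,(R_X+R_Y)$ tends to zero in mean square. Lemma 1 (ii) and independence then yield

$$\sqrt{n/\nu(t)}\,\{\widehat g(x)-\mathrm E[\widehat g(x)]\}\xrightarrow{d}\mathcal N\big(0,g(x)+\rho^{-1}g^2(x)\big).$$

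Now substitute (4). $\square$

**Proof of Theorem 6** Theorems 3 and 4 are uniform in $x$, so they may be integrated against $f_Y$. As $B$ is bounded, the squared bias contributes $b^2\int_{\mathcal S}B^2f_Y+o(b^2)$. The variance contributes

$$\{1+o(1)\}\Big(\frac1n\int r\nu+\frac1m\int r^2\nu\Big)+O\Big(\frac1n+\frac1m\Big).$$

By Lemma A.1 (i), $b^{1/2}\nu(t)\le C\{t(1-t)\}^{-1/2}$, which is integrable. Hence (4) and dominated convergence give, for $k=1,2$,

$$b^{1/2}\int r^k\nu\to\int_0^1\frac{r^k(t)}{2\sqrt{\pi t(1-t)}}dt=\int_{\mathcal S}g^{k-1}(x)V(x)f_X(x)dx.\qquad\square$$
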